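\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x^{\sharp}}
\newcommand{\te}{\tilde{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for thresholding algorithms with feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Liu and Mi showed that null space tuning with hard thresholding and feedback recovers sparse signals stably, and exactly in finitely many steps when there is no noise, if $\delta_{2s}+\sqrt2\gamma_{3s}<1$. We give a short self-contained proof. Moving the missed coefficients of the signal onto the wrongly selected indices reduces the support analysis to the one-line estimate for thresholding without feedback. The feedback itself is handled by a projection identity. The argument needs only $\delta_{2s}+\sqrt2\gamma_{2s}<1$. It gives the original noise constant when the smallest singular value of the matrix is at least one, and a corrected constant in general. An example shows that the correction is necessary.
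\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A\in\R^{n\times N}$ have full row rank, with $n<N$. Sparse recovery asks for a vector with at most $s$ nonzero entries that solves, exactly or approximately, the system
\[
Ax=b .
\]
The usual approaches are convex relaxation \cite{CT}, greedy pursuit \cite{DM} and iterative hard thresholding (IHT) \cite{BD}. Foucart's hard thresholding pursuit (HTP) \cite{F11} joins the last two by following each thresholding step with a least squares fit.

In \cite{LLM}, Li, Liu and Mi studied null space tuning with hard thresholding (NST+HT) and their core algorithm, which adds a feedback (NST+HT+FB). Their main result is a linear convergence estimate for both, in terms of the restricted isometry constants $\delta_t$ of $A$ and their preconditioned versions $\gamma_t$. The condition is $\gamma_{3s}<1/2$ for NST+HT and $\delta_{2s}+\sqrt2\gamma_{3s}<1$ for NST+HT+FB. The first case has a short proof, like the one for IHT in \cite{F12}. The second has a separate and much longer proof, adapted from the analysis of HTP.

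Han, Li, Song and Wang \cite{HLSW} refined the longer argument to reach $\delta_{2s}^2+2\gamma_{3s}^2<1$; see also \cite{HLS}. Conditions of order $2s$ were obtained for HTP by Jain, Tewari and Dhillon \cite{JTD}, and for noiseless NST+HT, viewed as alternating projections, by Hesse, Luke and Neumann \cite{HLN}.

This article shows that the short argument also serves for NST+HT+FB, provided it is applied to a rearranged copy of the signal instead of the iterate. Apart from the definitions of $\delta_t$ and $\gamma_t$, the proof uses only orthogonal projections and the Cauchy--Schwarz and triangle inequalities. It also lowers the order $3s$ to $2s$ for both algorithms.

One part of the statement in \cite{LLM} has to be amended. The noise constant printed there for NST+HT+FB can fail when $A$ has a small singular value. We prove a corrected estimate for all $A$ satisfying the isometry condition. It implies the printed one for exact sparse data, and for arbitrary data when $\sigma_{\min}(A)\ge1$.

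Section~\ref{S:NST} recalls the algorithms and writes each step as an identity. Section~\ref{S:Conv} proves the convergence theorems and compares the proof with the earlier ones. Section~\ref{S:Ex} gives the counterexample to the printed constant.

\section{The null space tuning (NST) algorithms with and without feedback}\label{S:NST}

Throughout, $b=Ax+e$, and $\xs$ is a best $s$-term approximation of $x$. Thus
\[
b=A\xs+\te,\qquad \te:=A(x-\xs)+e .
\]
Put $A^\dagger:=A^*(AA^*)^{-1}$, so that $\nm{A^\dagger y}=\nm{(AA^*)^{-1/2}y}$ for all $y$, and $\PP:=I-A^\dagger A$ projects orthogonally onto $\ker A$. A subscript $T$ selects the entries of a vector, or the columns of a matrix, with indices in $T$.

Both algorithms start from some $x^0$ with $Ax^0=b$, usually $x^0=A^\dagger b$. Given $x^k$, let $T_k$ index $s$ of its largest entries in magnitude, with ties broken arbitrarily. The vector $u^k$ vanishes off $T_k$, and
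\begin{align*}
\text{(NST+HT)}\qquad & u^k_{T_k}=x^k_{T_k},\\
\text{(NST+HT+FB)}\qquad & u^k_{T_k}=x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c}.
\end{align*}
In either case the tuning step is $x^{k+1}=x^k+\PP(u^k-x^k)$.

The tuning step preserves $Ax^k=b$, so it reads $x^{k+1}=A^\dagger b+\PP u^k$. Substituting $b=A\xs+\te$ gives
\begin{equation}\label{E:tune}
x^{k}-\xs=\PP(u^{k-1}-\xs)+A^\dagger\te,\qquad k\ge1 .
\end{equation}

For the feedback, let $\Pi_k:=A_{T_k}(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*$ be the orthogonal projection onto the range of $A_{T_k}$. The definition of NST+HT+FB gives $Au^k=\Pi_kAx^k=\Pi_kb$. Since $(I-\Pi_k)A_{T_k}=0$, this becomes
\begin{equation}\label{E:feed}
A(u^k-\xs)=\Pi_k\te-(I-\Pi_k)A_{T_k^c}\xs_{T_k^c}.
\end{equation}

\section{Convergence}\label{S:Conv}

\begin{definition}[\cite{CT,LLM}]
The restricted isometry (RIP) constant $\delta_t$ and the preconditioned restricted isometry (P-RIP) constant $\gamma_t$ are the least numbers for which every $t$-sparse vector $q$ obeys
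\[
(1-\delta_t)\nm{q}^2\le\nm{Aq}^2\le(1+\delta_t)\nm{q}^2,
\qquad
(1-\gamma_t)\nm{q}^2\le\nm{(AA^*)^{-1/2}Aq}^2 .
\]
\end{definition}

Both constants are nondecreasing in $t$, and $\delta_s<1$ makes the feedback well defined. By Pythagoras' theorem, $\nm{q}^2=\nm{\PP q}^2+\nm{A^\dagger Aq}^2$, so the P-RIP of order $2s$ says that
\begin{equation}\label{E:PRIP}
\nm{\PP q}\le\sqrt{\gamma_{2s}}\,\nm{q}\qquad\text{for all $2s$-sparse $q$.}
\end{equation}

\begin{lemma}\label{L:near}
In either algorithm, let $k\ge1$, and let $v$ be any $s$-sparse vector with $\nm{v-x^k}\le\nm{\xs-x^k}$. Then
\[
\nm{v-\xs}\le2\gamma_{2s}\nm{u^{k-1}-\xs}+2\nm{A^\dagger\te}.
\]
\end{lemma}

\begin{proof}
The vectors $q=v-\xs$ and $h=u^{k-1}-\xs$ are $2s$-sparse. Square and expand the hypothesis, then use \eqref{E:tune} and \eqref{E:PRIP}:
\[
\tfrac12\nm{q}^2\le\ip{q}{x^k-\xs}=\ip{\PP q}{\PP h}+\ip{q}{A^\dagger\te}
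\le\nm{q}\bigl(\gamma_{2s}\nm{h}+\nm{A^\dagger\te}\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{T:HT}
If $\rho:=2\gamma_{2s}<1$, then the iterates of NST+HT obey
\[
\nm{u^k-\xs}\le\rho^k\nm{u^0-\xs}+\frac{2}{1-\rho}\nm{A^\dagger\te}.
\]
\end{theorem}

\begin{proof}
No $s$-sparse vector is closer to $x^k$ than $u^k$. Apply Lemma~\ref{L:near} with $v=u^k$ and iterate.
\end{proof}

The main theorem comes from a different choice of $v$.

\begin{theorem}\label{T:FB}
If $\delta_{2s}+\sqrt2\gamma_{2s}<1$, then the iterates of NST+HT+FB obey
\begin{equation}\label{E:main}
\nm{u^k-\xs}\le\left(\frac{\sqrt2\gamma_{2s}}{1-\delta_{2s}}\right)^{k}\nm{u^0-\xs}
+\frac{\sqrt2\,\nm{A^\dagger\te}+\nm{\te}}{1-\delta_{2s}-\sqrt2\gamma_{2s}} .
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\ge1$ and write $T=T_k$. Form $v$ from $\xs$ by moving each nonzero entry outside $T$ to its own position $j\in T$ with $\xs_j=0$, and giving it the sign of $x^k_j$ (either sign if $x^k_j=0$). There are enough such positions, because $\xs$ is $s$-sparse and $|T|=s$.

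The moves preserve the norm. They do not decrease the inner product with $x^k$, since $|\xs_i|\,|x^k_j|\ge\xs_ix^k_i$ for $i\notin T$ and $j\in T$. Hence $\nm{v-x^k}\le\nm{\xs-x^k}$. Each moved entry occurs twice, up to sign, in $v-\xs$, so Lemma~\ref{L:near} gives
\begin{equation}\label{E:miss}
\nm{\xs_{T^c}}=\tfrac1{\sqrt2}\nm{v-\xs}\le\sqrt2\gamma_{2s}\nm{u^{k-1}-\xs}+\sqrt2\,\nm{A^\dagger\te}.
\end{equation}
Taking norms in \eqref{E:feed} gives $\sqrt{1-\delta_{2s}}\,\nm{u^k-\xs}\le\sqrt{1+\delta_{2s}}\,\nm{\xs_{T^c}}+\nm{\te}$. After multiplication by $\sqrt{1-\delta_{2s}}$, both coefficients on the right are at most $1$, so
\begin{equation}\label{E:fit}
(1-\delta_{2s})\nm{u^k-\xs}\le\nm{\xs_{T^c}}+\nm{\te}.
\end{equation}
Insert \eqref{E:miss} into \eqref{E:fit}, iterate, and sum the geometric series.
\end{proof}

\begin{theorem}\label{T:finite}
Let $b=Ax$ with $x$ $s$-sparse. If $\delta_{2s}+\sqrt2\gamma_{2s}<1$, then NST+HT+FB gives $u^k=x$ for all sufficiently large $k$.
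\end{theorem}

\begin{proof}
Here $\xs=x$ and $\te=0$, so $\nm{x_{T_k^c}}\le\nm{u^k-x}\to0$ by \eqref{E:main}. As $\nm{x_{T_k^c}}$ takes finitely many values, it is eventually zero. Then $u^k=x$ by \eqref{E:fit}.
\end{proof}

\begin{remark}
Since $\gamma_{2s}\le\gamma_{3s}$, Theorems~\ref{T:HT} and~\ref{T:finite} contain Theorems~13 and~16 of \cite{LLM}. Theorem~15 of \cite{LLM}, with its constants written out, asserts that $\delta_{2s}+\sqrt2\gamma_{3s}<1$ implies
\begin{equation}\label{E:printed}
\nm{u^k-\xs}\le\left(\frac{\sqrt2\gamma_{3s}}{1-\delta_{2s}}\right)^{k}\nm{u^0-\xs}
+\frac{\sqrt2\,\nm{\te}+\sqrt{1+\delta_s}\,\nm{\te}}{1-\delta_{2s}-\sqrt2\gamma_{3s}} .
\end{equation}
This follows from \eqref{E:main} whenever $\nm{A^\dagger\te}\le\nm{\te}$. In particular, it holds if $\te=0$ or if $\sigma_{\min}(A)\ge1$, as for Parseval frames.

In general \eqref{E:printed} is false, as Section~\ref{S:Ex} shows. Its derivation uses $A^*(AA^*)^{-1/2}$, which has norm one, where the tuning step has $A^*(AA^*)^{-1}$. With the exponent repaired, that derivation yields \eqref{E:printed} with $\sqrt2\,\nm{A^\dagger\te}$ in place of $\sqrt2\,\nm{\te}$. Theorem~\ref{T:FB} implies this corrected statement with no further assumption. The bounds in \cite{HLSW,HLS} likewise carry an additional constant that controls $A^\dagger$.
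\end{remark}

\begin{remark}
The condition of \cite{HLSW} can also be lowered to order $2s$, by using Foucart's least squares estimate \cite{F11} in place of \eqref{E:fit}. Assume $\delta_{2s}<1$ and write $u^k-\xs=f+g$, where $g$ is supported on $T=T_k$ and $Ag=\Pi_k\te$. Then $\nm{g}\le\nm{\te}/\sqrt{1-\delta_s}$, and $A_T^*Af=0$ by \eqref{E:feed}. The vector $f$ is supported on $U=T\cup\operatorname{supp}\xs$, and $\|I-A_U^*A_U\|_2\le\delta_{2s}$. Therefore $\nm{f_T}=\nm{((I-A^*A)f)_T}\le\delta_{2s}\nm{f}$. Since $f_{T^c}=-\xs_{T^c}$, we obtain
\[
\nm{u^k-\xs}\le\frac{\nm{\xs_{T^c}}}{\sqrt{1-\delta_{2s}^2}}+\frac{\nm{\te}}{\sqrt{1-\delta_s}} .
\]
Together with \eqref{E:miss}, this gives the rate $\sqrt2\gamma_{2s}/\sqrt{1-\delta_{2s}^2}$. Stable recovery and finite convergence thus hold as soon as $\delta_{2s}^2+2\gamma_{2s}^2<1$.
\end{remark}

\subsection*{Comparison with the earlier proofs}

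Passing through the missed part $\xs_{T^c}$ is the plan of \cite{DM,F11}, and is also followed in \cite{LLM,HLSW,HLS}. The expansion of the square in Lemma~\ref{L:near} is the one used for IHT in \cite{F12} and for NST+HT in \cite{LLM}. Bounding a least squares residual through its orthogonal projection, as in \eqref{E:feed}, is familiar from \cite{DM}. The step we have not seen in these analyses is the comparison vector $v$ of Theorem~\ref{T:FB}, which rests on the elementary exchange behind the rearrangement inequality. Three parts of the proofs in \cite{LLM,HLSW,HLS} are no longer needed.

\begin{itemize}
\item \emph{A separate support analysis for the feedback algorithm.} With $S=\operatorname{supp}\xs$, those proofs compare $x^k$ on $S$ and on $T$, cancel the intersection, estimate the parts on $S\setminus T$ and $T\setminus S$ separately, and recombine them. Here \eqref{E:miss} is an instance of the estimate for NST+HT, and the factor $\sqrt2$ comes from an equality.

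\item \emph{The operator norm forms of the RIP and the P-RIP.} Those proofs bound submatrices of $I-A^*A$ and of $\PP$, the latter on $S\cup T_k\cup T_{k-1}$. Theorems~\ref{T:HT}--\ref{T:finite} use only the defining inequalities. Writing $\ip{q}{\PP h}=\ip{\PP q}{\PP h}$ treats $q$ and $h$ separately, so the union of three supports, and with it the order $3s$, never arises.

\item \emph{An implicit inequality for the least squares error.} Those proofs test the normal equations against the error restricted to $T$, and then solve an inequality with the error on both sides (a quadratic one in \cite{HLSW,HLS}). Here \eqref{E:fit} is read off from \eqref{E:feed}.
\end{itemize}

\section{The role of the smallest singular value: an example}\label{S:Ex}

This section is not used in the proofs above. It shows that the noise constant in general has to grow like $1/\sigma_{\min}(A)$, which is the growth allowed by \eqref{E:main}.

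\begin{proposition}
Let $s=1$ and $0<\varepsilon<1$. There are $A\in\R^{8\times9}$ and $x\in\R^9$ such that, with $e=0$,
\[
\sigma_{\min}(A)=\varepsilon,\qquad\delta_2+\sqrt2\gamma_3<0.95,\qquad\nm{\te}<3\varepsilon,
\]
while NST+HT+FB started at $x^0=A^\dagger b$ has $\nm{u^k-\xs}\ge1$ for every $k$. In particular, \eqref{E:printed} fails for $\varepsilon=1/200$ and large $k$.
\end{proposition}

\begin{proof}
Let $\one\in\R^9$ be the vector of ones, let $w=(0,1,1,1,1,-1,-1,-1,-1)^*$, and put
\[
G=I-\tfrac19\one\one^*-\tfrac{1-\varepsilon^2}{8}\,ww^* .
\]
The eigenvalues of $G$ are $0$ on $\one$, $\varepsilon^2$ on $w$, and $1$ on their orthogonal complement. Hence $G=A^*A$ for some $A\in\R^{8\times9}$ with $\sigma_{\min}(A)=\varepsilon$ and $\PP=\frac19\one\one^*$. By Cauchy--Schwarz, $\gamma_3\le\frac39$ and $\delta_2\le\frac29+\frac28$, so $\delta_2+\sqrt2\gamma_3<0.95$. Take $x=(1,0,\dots,0)^*+0.9\,w$. Then $\xs=(1,0,\dots,0)^*$ and $\nm{\te}=0.9\sqrt8\,\varepsilon<3\varepsilon$.

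Set $u^{-1}=0$. For every $k\ge0$,
\[
x^k=A^\dagger Ax+\PP u^{k-1}=x-c_k\one,\qquad c_k=\tfrac19\bigl(1-\ip{\one}{u^{k-1}}\bigr).
\]
Suppose $\ip{\one}{u^{k-1}}\le0$, as is the case for $k=0$. Then $c_k\ge\frac19$. The entries of $x^k$ take the values $1-c_k$, $0.9-c_k$ and $-0.9-c_k$, and the last is strictly the largest in magnitude. So $T_k=\{j\}$ with $w_j=-1$. From $Au^k=\Pi_kb$ we get
\[
u^k_j=\frac{(Gx)_j}{G_{jj}}=\frac{-\frac19-0.9\,\varepsilon^2}{G_{jj}}<0,
\]
and thus $\ip{\one}{u^k}\le0$. By induction $u^k_1=0$ for all $k$, so $\nm{u^k-\xs}\ge1$.

As $k\to\infty$, the right side of \eqref{E:printed} tends to a limit below $(3/0.05)\cdot3\varepsilon=180\,\varepsilon$. This is less than $1$ for $\varepsilon=1/200$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{CT}
E.~J. Cand\`es, T.~Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.

\bibitem{DM}
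W.~Dai, O.~Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, IEEE Trans. Inform. Theory 55 (2009) 2230--2249.

\bibitem{BD}
T.~Blumensath, M.~E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. 27 (2009) 265--274.

\bibitem{F11}
S.~Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, SIAM J. Numer. Anal. 49 (2011) 2543--2563.

\bibitem{LLM}
S.~Li, Y.~Liu, T.~Mi, Fast thresholding algorithms with feedbacks for sparse signal recovery, arXiv:1204.3700 (2012). Statements and theorem numbers are quoted from this preprint.

\bibitem{F12}
S.~Foucart, Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants, in: Approximation Theory XIII: San Antonio 2010, Springer, 2012, pp.~65--77.

\bibitem{HLSW}
N.~Han, S.~Li, Z.~Song, H.~Wang, The finite steps of convergence of the fast thresholding algorithms with feedbacks, arXiv:1711.02359 (2017).

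\bibitem{HLS}
N.~Han, S.~Li, Z.~Song, Efficient iterative thresholding algorithms with functional feedbacks and convergence analysis, arXiv:2005.06693 (2020).

\bibitem{JTD}
P.~Jain, A.~Tewari, I.~S. Dhillon, Orthogonal matching pursuit with replacement, arXiv:1106.2774 (2011).

\bibitem{HLN}
R.~Hesse, D.~R. Luke, P.~Neumann, Alternating projections and Douglas--Rachford for sparse affine feasibility, arXiv:1307.2009 (2013).

\end{thebibliography}

\end{document}
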